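# No acceleration for smooth nonconvex minimax problems with a star-concave dual

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth nonconvex minimax problems whose objective is star-concave in the dual variable. This condition lies between concavity and the extended Kurdyka–Łojasiewicz (KŁ) property with exponent one. Concavity gives the optimal rates $\varepsilon^{-5/2}$ for game stationarity and $\varepsilon^{-3}$ for optimization stationarity, while the KŁ property gives $\mathcal O(\varepsilon^{-4})$ for game stationarity. A star-concave function can be maximized at the accelerated rate, so one might expect the concave rates to carry over. We prove that they do not. The deterministic first-order complexity is $\varepsilon^{-4+o(1)}$ for both notions of stationarity, even when the inner maximizer is always unique. More precisely, it is $L^3D^2\Delta\,\varepsilon^{-4}$ up to a subpolynomial factor, where $L$ is the smoothness constant, $D$ the dual diameter and $\Delta$ the initial gap.

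## 1 Introduction

Robust and adversarial learning lead to minimax problems

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),\tag{P}$$

where $F$ is smooth, nonconvex in $x$, and often nonconcave in $y$. Khan and Xu (2026) treat such problems under an extended KŁ (e-KŁ) property in $y$, with exponent $\theta\in[0,1]$. They motivate the endpoint $\theta=1$ by showing that it follows from restricted concavity, also called star-concavity. At this endpoint their method takes $\mathcal O(\varepsilon^{-4})$ iterations.

Passing from star-concavity to e-KŁ discards information. Star-concavity says that every gradient of $F(x,\cdot)$ correlates with the direction to one common point, which is what accelerated methods use. The KŁ inequality keeps only the length of the gradient. We therefore ask:

> *Can (P) be solved faster by using dual star-concavity itself, rather than the KŁ inequality that it implies?*

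For deterministic first-order methods the answer is no, up to a factor $\varepsilon^{-o(1)}$.

### 1.1 Related Works

**Table 1.** Deterministic first-order complexity of game stationarity (GS) and optimization stationarity (OS), with all parameters except $\varepsilon$ fixed.

| Source | Dual assumption | GS | OS |
|---|---|---|---|
| Pan, Zheng and Li (2026) | concave | $\Theta(\varepsilon^{-5/2})$ | $\Theta(\varepsilon^{-3})$ |
| Khan and Xu (2026) | e-KŁ, $\theta=1$ | $\mathcal O(\varepsilon^{-4})$ | not stated |
| **This paper** | star-concave | $\varepsilon^{-4+o(1)}$ | $\varepsilon^{-4+o(1)}$ |

For concave duals, Lin, Jin and Jordan (2020) attained the exponents $5/2$ and $3$ up to logarithms. Pan, Zheng and Li (2026) proved that these exponents are optimal among deterministic methods. Wu, Gu and Yang (2026) and Zhang, Xu and So (2026) gave related lower bounds for zero-respecting methods. To our knowledge, these were also the best lower bounds known for star-concave duals.

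With a single player, star-convexity costs almost nothing. Accuracy $\delta$ takes $\tilde{\mathcal O}(\delta^{-1/2})$ oracle calls, both without constraints (Hinder, Sidford and Sohoni, 2020) and with them (Martínez-Rubio, 2025).

The closest negative result is the $\Omega(\kappa\varepsilon^{-2})$ bound of Pan and Li (2026) for OS, under a dual Polyak–Łojasiewicz condition with condition number $\kappa$. Under that condition acceleration already fails for the inner problem (Yue, Fang and Lin, 2023), and their instance is built from hard inner problems. That route is closed here, because every inner problem in our class can be accelerated.

### 1.2 Contributions

First, we raise the lower-bound exponents for star-concave duals from $5/2$ and $3$ to $4$, which is optimal. Thus a condition that permits acceleration in maximization permits no polynomial acceleration in minimax optimization.

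Second, we show that the polynomial gap between GS and OS under concavity disappears under star-concavity.

Third, the proof introduces a way to hide information without losing star-concavity. The dual player routes flow through a graph with many shortcuts. Small nonconcave penalties hide every shortcut that leads beyond the explored part of the graph. A combinatorial lemma shows that, whatever the primal player does, some short route avoids all the penalties.

### 1.3 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal N_{\mathcal S}$ for the normal cone of $\mathcal S$, and $t_+=\max\{t,0\}$. Constants hidden in $\mathcal O(\cdot)$ are absolute. Put

$$\Phi(x)=\max_{y\in\mathcal Y}F(x,y),\qquad \operatorname{prox}(z)=\arg\min_{x\in\mathcal X}\{\Phi(x)+L\|x-z\|^2\}.$$

**Definition 1.1.** A feasible pair $(x,y)$ is an *$\varepsilon$-GS point* if

$$\operatorname{dist}\big(0,\nabla_xF(x,y)+\mathcal N_{\mathcal X}(x)\big)\le\varepsilon,\qquad \operatorname{dist}\big(0,-\nabla_yF(x,y)+\mathcal N_{\mathcal Y}(y)\big)\le\varepsilon .$$

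These two distances are the *primal* and *dual residuals*. A point $x$ is an *$\varepsilon$-OS point* if $2L\|x-\operatorname{prox}(x)\|\le\varepsilon$.

An algorithm knows $\mathcal X$, $\mathcal Y$ and all problem parameters. An oracle call returns $F$ and $\nabla F$ at a feasible point. Queries and output may be arbitrary deterministic functions of earlier replies.

## 2 Smooth Minimax Problems with a Star-Concave Dual

**Assumption 2.1.**

1. $\mathcal X$ and $\mathcal Y$ are closed convex sets containing the origin, and $\operatorname{diam}\mathcal Y\le D$.
2. $\nabla F$ is $L$-Lipschitz on $\mathcal X\times\mathcal Y$.
3. $\Phi(0)-\inf_{x\in\mathcal X}F(x,0)\le\Delta$.

**Assumption 2.2.** For each $x\in\mathcal X$, some maximizer $y^*$ of $F(x,\cdot)$ satisfies

$$F(x,y^*)\le F(x,y)+\langle\nabla_yF(x,y),y^*-y\rangle\qquad\text{for all }y\in\mathcal Y.$$

**Remark 2.3.** As Khan and Xu (2026) observe, the Cauchy–Schwarz inequality then gives e-KŁ with $\theta=1$:

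$$\Phi(x)-F(x,y)\le D\operatorname{dist}\big(0,-\nabla_yF(x,y)+\mathcal N_{\mathcal Y}(y)\big).\tag{1}$$

Our instances have a unique inner maximizer, so it does not matter whether Assumption 2.2 is imposed for one maximizer or for all. Assumption 2.1(3) also implies the more common bound $\Phi(0)-\inf\Phi\le\Delta$.

### 2.1 Hard Instance

Fix integers $q\ge2$ and $T,d\ge1$. Fix a real $\Gamma\ge C_0(q+d)$, where $C_0$ is a large absolute constant. Set

$$n=2^q,\quad N=(q+1)n,\quad K=\Gamma^4N,\quad A=N/\Gamma^5,\quad \eta=1/(N^2T).$$

Let $h$ be the least integer with $(\eta/8)\Gamma^{h-1}\ge3K$, and put $\Pi=8q^{h+2}$. Both $\Gamma$ and $\Pi$ will be subpolynomial in $1/\varepsilon$. Let $\nu>0$ be sufficiently small in terms of all these parameters.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Write $\bar\chi=1-\chi$.

**The graph.** There are $T$ disjoint *stages*. Stage $t$ has a source, followed by the $N$ vertices $(t,i,k)$, $1\le i\le n$, $0\le k\le q$, in lexicographic order. The vertices with given $(t,i)$ form a *block*. There are two kinds of directed edges:

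- *line edges*, which join consecutive vertices, starting from the source;
- *shortcuts* $(t,i,k)\to(t,i+2^{k-1},1)$, for $k\ge1$ and $i+2^{k-1}<n$.

At most one shortcut leaves any vertex, and no shortcut touches the last block of a stage. The length $|e|$ of an edge is the difference between the positions of its endpoints.

For a flow $u=(u_e)$, let $m_a$ be inflow minus outflow at a non-source vertex $a$. Let $z_t$ be the flow leaving source $t$. The admissible flows are

$$\mathcal U=\{u:\ u\ge0,\ m\ge0,\ \|z\|\le K\}.$$

The masses $m_a$ in stage $t$ sum to $z_t$, and $u_e,m_a\le K$.

**Prices and rewards.** The primal variable $x\in\mathbb R^{nT}$ has one coordinate per block. Block $(t,i)$ has *price* $x_{t,i}$ if $i<n$, and block $(t,n)$ has price $w_t=x_{t,n}/\sqrt K$. We write $\xi_a$ for the price of the block containing $a$, and $\xi_e$ for the price at the head of $e$.

With $w_0=1$, a unit of flow entering stage $t$ earns the reward

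$$r_t=\bar\chi(4w_{t-1})\,\chi\Big(1+\sum_{j\ge t}\bar\chi(8w_j)\Big)\in[0,1].$$

If $r_t>0$, then $w_{t-1}>1/4$ and $w_j<1/4$ for all $j\ge t$. Hence at most one reward is positive.

Holding mass $m\ge0$ at price $\xi$ costs $\varphi(\xi,m)=\int_0^m\pi(\xi,m')\,dm'$, where

$$\pi(\xi,m)=\begin{cases}\xi\,\omega(m/\xi),&\xi>0,\\ \xi,&\xi\le0,\end{cases}\qquad \omega(t)=1-(1-t)_+^3 .$$

Write $\pi_a=\pi(\xi_a,m_a)$.

**Masks.** For a shortcut $e$ with tail $a$, define

$$b_e=\sqrt{16\Gamma^2\xi_e^2+\eta^2/4},\qquad p_e=\pi_a-\eta(|e|-1),\qquad \sigma_e=p_e\,\chi(b_e/p_e),$$

with $\sigma_e=0$ if $p_e\le0$. Thus $\sigma_e$ is nondecreasing in $p_e$, vanishes for $p_e\le b_e/2$, and equals $p_e$ for $p_e\ge b_e$. The *mask* on $e$ is

$$M_e=\sigma_e^2\,\kappa(u_e/\sigma_e),\qquad \kappa(t)=\tfrac1{48}\big(1-(1-24t)_+^4\big),$$

with $M_e=0$ if $\sigma_e=0$. Also put

$$g_e=\bar\chi(4\xi_a/b_e)\,\chi\big(b_e/(6K)\big)$$

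for shortcuts, and $g_e=0$ for line edges. The number $g_e$ depends only on $x$. It marks the shortcuts whose masks can be active.

**The objective.** The convex part of the cost is

$$c_0(x,u)=\sum_a\varphi(\xi_a,m_a)+\eta\sum_e|e|u_e+\frac{\|z\|^2}{8K}-\sum_tr_tz_t+\nu\sum_e\Big[(1+3\Pi g_e)u_e+\frac{u_e^2}{2K}\Big].$$

To exclude spurious GS points we attach an auxiliary game. Let $H:[0,1]^d\times[0,1]^d\to[-1,1]$, with $H$ and $\nabla H$ both $1$-Lipschitz. It is switched on by

$$s=\alpha\Big[1-\chi\Big(\frac S{4N}\Big)\bar\chi\Big(\frac{8\|z\|^2}{K^2}\Big)\Big],\qquad \alpha=\bar\chi\Big(4\sum_tr_t-2\Big),\qquad S=\sum_a(\pi_a-\eta N)_+^2 .$$

For $x',y'\in\mathcal Q=[0,\sqrt A]^d$, the full cost is

$$c=c_0+\sum_eM_e+As\Big(1-H\big(x'/\sqrt A,\,y'/\sqrt A\big)\Big)+\frac\nu2\|y'\|^2 .$$

Let $\psi$ be smooth and nonincreasing, zero on $(-\infty,0]$ and constant on $[1,\infty)$, with $\psi'\le-C_1$ on $[1/8,1/2]$. Here $C_1$ is a large absolute constant, chosen before $C_0$. With $\Psi=K\sum_{t\ge1}\psi(w_t)$, define

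$$F(x,x';y,y')=\Psi-\min_{u\in\mathcal U}\big\{c(x,x',u,y')+\Gamma^3\|u-y\|^2\big\}.\tag{2}$$

The feasible sets are $\mathcal X=\mathbb R^{nT}\times\mathcal Q$ and $\mathcal Y=\{\|y\|\le K\sqrt{2\Pi}\}\times\mathcal Q$.

### 2.2 Roadmap of the Analysis

The dual player sends its mass to the cheapest blocks, so the primal player must raise all $n$ prices in a stage. This resembles the max-of-coordinates function of Nemirovski and Yudin (1983).

Without shortcuts, the optimal flow could have norm about $K\sqrt N$, which would make $\mathcal Y$ too large. With visible shortcuts, an algorithm could skip most blocks. The masks resolve this conflict. Short unmasked routes always exist (Lemma A.2), and the optimal flow uses only such routes (Lemma A.3). The convexity of $c_0$ then absorbs the masks along every segment toward that flow (Lemma A.4).

Nevertheless, an oracle call reveals only one new block (Lemma A.5). Until the last block is revealed, either the primal gradient is large or the auxiliary game is fully switched on (Lemma A.6). A game of polylogarithmic dimension is already too hard to solve within the query budget.

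Several devices are borrowed. Zero-chains and the resisting oracle follow Carmon et al. (2020). The composition of stages follows Li et al. (2021) and Pan, Zheng and Li (2026). The rewards adapt the smoothed indicator of Arjevani et al. (2023). That an envelope such as (2) preserves star-concavity appears in Martínez-Rubio (2025, Proposition 2). The hard auxiliary game comes from Bernasconi et al. (2026).

### 2.3 Complexity Results

**Theorem 2.4 (Lower bound).** *There is an absolute constant $C$ with the following property. Let*

$$Z=\frac{L^3D^2\Delta}{\varepsilon^4},\qquad \mathcal E=\exp\big(C\sqrt{\log Z\,\log\log Z}\big),$$

*and suppose $Z\ge C$ and $\min\{L^2D^2/\varepsilon^2,\ L\Delta/\varepsilon^2\}\ge\mathcal E$. Consider any deterministic algorithm that makes at most $Z/\mathcal E$ oracle calls. Then there is a problem satisfying Assumptions 2.1 and 2.2, with a unique inner maximizer for every $x$, on which the output $(x,y)$ is not an $\varepsilon$-GS point and $x$ is not an $\varepsilon$-OS point.*

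**Proposition 2.5 (Upper bound).** *In the same parameter range, under Assumptions 2.1 and 2.2, a deterministic algorithm finds an $\varepsilon$-GS point and an $\varepsilon$-OS point in $\mathcal O(Z\log Z)$ calls.*

**Remark 2.6.** For fixed $L,D,\Delta$, both complexities are therefore $\varepsilon^{-4+o(1)}$. Replacing concavity by star-concavity costs a factor $\varepsilon^{-3/2+o(1)}$ for GS and $\varepsilon^{-1+o(1)}$ for OS. The iteration exponent of Khan and Xu (2026) at $\theta=1$ cannot be improved by a deterministic method, even on the subclass that motivates it.

Proposition 2.5 uses the known smoothing argument of Zhang et al. (2020) and Li, Zhu and So (2025). We include it to cover OS and to match the dependence on $L,D,\Delta$.

## 3 Concluding Remarks

We have determined the deterministic complexity exponent of smooth nonconvex minimax optimization with a star-concave dual. Each inner problem can be accelerated, but its star center depends on the primal variable, and this dependence removes the whole polynomial gain.

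Our result leaves a subpolynomial gap, uses dimension polynomial in $1/\varepsilon$, and does not cover randomized or stochastic methods. It also leaves open whether strong star-concavity gives a $\sqrt\kappa$ or a $\kappa$ dependence on the condition number.

## A Proofs for the lower bound

We first record some scalar facts. The function $\omega$ is concave and nondecreasing, with $\min\{t,1\}\le\omega(t)\le\min\{3t,1\}$. For $\xi>0$ and $t=m/\xi$, we have $\partial_\xi\pi=\omega(t)-t\omega'(t)\in[0,1]$, and this equals $1$ when $m\ge\xi$. Hence, on $\mathbb R\times[0,\infty)$,

$$0\le\partial_m\pi\le3,\qquad \pi\le\min\{\xi,3m\},\qquad (m-\pi_+)_+\le\partial_\xi\varphi\le m.\tag{3}$$

The function $\kappa$ is concave and nondecreasing, with $\kappa(0)=0$ and $\kappa'(0)=2$. So $M(\sigma,u)=\sigma^2\kappa(u/\sigma)$ satisfies

$$0\le M\le\frac{\sigma^2}{48},\qquad \partial_\sigma M\ge0,\qquad\partial_uM\ge0,\qquad M(\sigma,0)=0,\qquad \partial_uM(\sigma,0)=2\sigma.\tag{4}$$

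If $g_e<1$, then $\xi_a<b_e/2$ or $b_e>6K$. In either case (3) gives $p_e<b_e/2$. Therefore

$$g_e<1\ \Longrightarrow\ \sigma_e=0\text{ for every }u\in\mathcal U.\tag{5}$$

**Lemma A.1 (Smoothness).** *The minimizer $\hat u$ in (2) is unique, and $\nabla F$ is $\Gamma^4$-Lipschitz. The gradient of $F$ is obtained by differentiating (2) with $u=\hat u$ held fixed.*

*Proof.* Suppose $k$ is $C^2$ on $[0,\infty)$ and constant on $[1,\infty)$. Then $(v_1,v_2)\mapsto v_1^2k(v_2/v_1)$, extended by zero to $v_1\le0$, has a Lipschitz gradient of norm $\mathcal O((v_1)_+)$ on $\mathbb R\times[0,\infty)$. This applies to $\xi m-\varphi(\xi,m)$ and to $M(\sigma,u)$.

For $\xi>0$, the function $\pi\le\xi$ has gradient $\mathcal O(1)$ and Hessian $\mathcal O(1/\xi)$. As a function of $\xi_e$, the number $b_e$ has first derivative $\mathcal O(\Gamma)$ and second derivative $\mathcal O(\Gamma^2/b_e)$. Moreover, $\sigma_e$ is homogeneous of degree one in $(p_e,b_e)$ and is nonlinear only where $b_e/2\le p_e\le b_e$. In the variables $(\xi_a,m_a,\xi_e,u_e)$ we thus get

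$$\|\nabla\sigma_e\|=\mathcal O(\Gamma),\qquad \sigma_e\|\nabla^2\sigma_e\|=\mathcal O(\Gamma^2),\qquad\|\nabla M_e\|=\mathcal O(\Gamma\sigma_e),\tag{6}$$

and $\nabla M_e$ is $\mathcal O(\Gamma^2)$-Lipschitz.

Each price occurs in $\mathcal O(q)$ terms. Each vertex has degree $\mathcal O(q)$, so the map $u\mapsto m$ has norm $\mathcal O(\sqrt q)$. Hence $\sum\varphi+\sum M_e$ has an $\mathcal O(q\Gamma^2)$-Lipschitz gradient in $(x,u)$. In the same way, $\nabla S$ is $\mathcal O(q)$-Lipschitz and

$$\|\nabla S\|^2=\mathcal O(qS).\tag{7}$$

Since $\bar\chi\ge0$ has a bounded second derivative, $(\bar\chi')^2=\mathcal O(\bar\chi)$. Where $r_t>0$ we have $\sum_{j\ge t}\bar\chi(8w_j)<1$, so the first two derivatives of $r_t$ in $w$ are $\mathcal O(1)$. Where $r_t=0$ they vanish. As $w_t=x_{t,n}/\sqrt K$, both $\sum r_tz_t$ and $\Psi$ have $\mathcal O(1)$-Lipschitz gradients.

By (7), $\nabla s$ has norm $\mathcal O(\sqrt{q/N})$ and is $\mathcal O(q/N)$-Lipschitz. Since $A\le N$, the auxiliary term has an $\mathcal O(q)$-Lipschitz gradient. The terms multiplied by $\nu$ have bounded first and second derivatives, so they are negligible for small $\nu$.

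Altogether, $\nabla c$ is Lipschitz with constant $\mathcal O(q\Gamma^2)\le\Gamma^3$. The function minimized in (2) is therefore $\Gamma^3$-strongly convex in $u$ and jointly $\mathcal O(\Gamma^3)$-smooth. Its minimizer is unique and $\mathcal O(1)$-Lipschitz in the other variables. Danskin's theorem gives the gradient formula and a Lipschitz constant $\mathcal O(\Gamma^3)\le\Gamma^4$. ∎

The next lemma holds for every choice of prices.

**Lemma A.2 (Short routes).** *Every vertex can be reached from the source of its stage by a path of at most $\Pi$ edges, all with $g_e=0$.*

*Proof.* Fix a stage. The *level* of a block with price $\xi$ is the least $l\in\{0,\dots,h-1\}$ such that $|\xi|\le(\eta/8)\Gamma^l$. If there is no such $l$, the level is $h$.

A shortcut has $g_e=0$ whenever its head's level is at least its tail's. Indeed, if the head has level $h$, then $b_e\ge12K$. Otherwise $|\xi_a|\le\max\{\eta/8,\Gamma|\xi_e|\}\le b_e/4$.

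Among blocks $1,\dots,n-1$, a *move* either advances by one block along the line or takes such a shortcut. Let $R_l$ be the largest number of moves needed to cross an interval of blocks whose levels are all at least $l$. Put $R_{h+1}=0$. To cross such an interval, repeat the following round, stopping on arrival at its last block.

1. If the current block has level above $l$, go to the end of its run of blocks with level above $l$, and then advance by one block. This takes at most $R_{l+1}+1$ moves.
2. The current block now has level $l$, so all its shortcuts inside the interval are allowed. Take the longest one that does not overshoot.

A complete round more than halves the remaining distance, which is initially below $2^q$. Thus $R_l\le q(R_{l+1}+2)$, and $R_0+4\le4q^{h+1}$.

Vertices of block $1$ are reached along the line. To reach a vertex of block $j>1$, go to block $j-1$ as above and then follow the line. The path visits at most $R_0+2$ blocks, and at most $q+1$ of its edges end in each. So it has at most $8q^{h+2}=\Pi$ edges. ∎

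The function $c_0(x,\cdot)$ is strongly convex. Let $u^*$ be its minimizer on $\mathcal U$ and $c^*$ its minimum. Other starred quantities are evaluated at $u^*$.

**Lemma A.3 (The optimal flow).** *For every $x$:*

1. *$\|u^*\|\le K\sqrt{2\Pi}$, and $u_e^*=0$ whenever $g_e=1$.*
2. *$\pi_a^*\le r_t$ for every vertex $a$ of stage $t$. In particular, $S^*\le N$.*
3. *$p_e^*\le b_e/4$ for every shortcut $e$.*
4. *If $\alpha>0$, then $\|z^*\|=K$.*

*Consequently, all masks and the switch $s$ vanish at $u^*$.*

*Proof.* (1) Call a path from a source *used* if $u^*>0$ on all its edges. Moving flow from a used path to another path with the same endpoints changes none of $m$, $z$ and $\sum|e|u_e$. By optimality, a used path therefore minimizes

$$\sum_{e\in\text{path}}(1+3\Pi g_e+u^*_e/K)$$

among paths with the same endpoints. By Lemma A.2 this minimum is at most $2\Pi$. So a used path has at most $2\Pi$ edges, and none has $g_e=1$. In stage $t$, the flow $u^*$ is a nonnegative combination of used paths with total weight $z_t^*$. Its norm there is at most $z_t^*\sqrt{2\Pi}$, which proves (1).

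(2) If $m_a^*=0$, then $\pi_a^*\le0$. Otherwise we may withdraw flow along a used path ending at $a$. The derivative of $c_0$ in this direction is at most $r_t-\pi_a^*$, and it must be nonnegative. Since at most one reward is positive, $S^*\le N$.

(3) Let $a$ be the tail of $e$. We may assume $m_a^*>0$. Push mass from $a$ along $|e|-1$ line edges. It arrives at the first vertex of the head's block, where $\pi\le\xi_e$. Optimality gives

$$0\le\xi_e-\pi_a^*+\eta(|e|-1)+2\nu N.$$

For $\nu\le\eta/(32N)$, this yields $p_e^*\le|\xi_e|+\eta/16\le b_e/4$.

(4) If $\alpha>0$, then some $r_t>3/4$, and so $w_t<1/4$. Suppose $\|z^*\|<K$. Then we may send more flow along the whole line of stage $t$. The derivative of $c_0$ in this direction is at most

$$\tfrac14+\eta N+2\nu N+\tfrac14-\tfrac34<0,$$

because $\eta N\le1/12$. This contradicts optimality. ∎

**Lemma A.4 (Star-concavity).** *For every $(x,x')$, the function $F(x,x';\cdot,\cdot)$ has the unique maximizer $(u^*,0)$ and is star-concave about it.*

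*Proof.* Write $v=(u,y')$ and $v^*=(u^*,0)$. For a function $f$ of $v$, put

$$\dot f=\langle\nabla f(v),v^*-v\rangle,\qquad \mathcal Tf=f(v)+\dot f.$$

We first prove

$$\mathcal Tc\le c^*\qquad\text{on }\mathcal U\times\mathcal Q.\tag{8}$$

*The convex terms.* We have $\mathcal Tc_0=c^*-B$, where $B$ is the Bregman divergence of $c_0$. Since $\pi$ is nondecreasing and $3$-Lipschitz in $m$,

$$B\ge\frac16\sum_a(\pi_a-\pi_a^*)^2+\frac{\|z-z^*\|^2}{8K}.\tag{9}$$

Also $\mathcal T(\nu\|y'\|^2/2)\le0$.

*The masks.* If $\sigma_e=0$, then $\mathcal TM_e=0$ by (6). Suppose $\sigma_e>0$, and let $a$ be the tail of $e$. By (5) and Lemma A.3(1), $u_e^*=0$. By Lemma A.3(3), $p_e^*\le b_e/4<p_e/2$. Hence

$$\pi_a-\pi_a^*=p_e-p_e^*\ge\sigma_e/2,$$

and in particular $m_a^*<m_a$. Neither $u_e$ nor $\sigma_e$ increases in the direction $v^*-v$. By (4),

$$\mathcal TM_e\le M_e\le\frac{\sigma_e^2}{48}\le\frac{(\pi_a-\pi_a^*)^2}{12}.$$

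Different shortcuts have different tails, so $\sum_e\mathcal TM_e\le B/2$.

*The auxiliary game.* For fixed $x$, the switch is a smooth nonnegative function of $(S,z)$. If $s=0$, its gradient vanishes and the auxiliary term contributes nothing.

Suppose $s>0$. Then $\alpha>0$, and either $S>4N$ or $\|z\|<K/2$. In the first case, $\|\pi-\pi^*\|\ge\sqrt S-\sqrt{S^*}\ge\sqrt N$. In the second, $\|z-z^*\|\ge K/2$ by Lemma A.3(4). Either way, (9) gives $B\ge N/6$.

Next,

$$\dot S=\sum_a2(\pi_a-\eta N)_+\,\partial_m\pi_a\,(m_a^*-m_a).$$

A summand can be positive only if $0<\pi_a\le\pi_a^*$. By Lemma A.3(2), the vertex $a$ then lies in the one rewarded stage, and the summand is at most $6m_a^*$. Hence $\dot S\le6K$.

We also have $0\le\partial_Ss=\mathcal O(1/N)$ and $\|\partial_zs\|=\mathcal O(1/K)$. Therefore $(\dot s)_+=\mathcal O(\Gamma^4)$, and

$$\mathcal T\big(As(1-H)\big)\le A\big(2+2(\dot s)_++\sqrt d\big)=\mathcal O(N/\Gamma)\le N/12\le B/2 .$$

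This proves (8).

*Passing to $F$.* We have $c\ge c_0+\nu\|y'\|^2/2$, and $c(v^*)=c^*$ by Lemma A.3. So $F\le\Psi-c^*$, with equality exactly at $(y,y')=(u^*,0)$. This point lies in $\mathcal Y$ by Lemma A.3(1).

At any $(y,y')$ we have $\nabla_yF=2\Gamma^3(\hat u-y)$. Optimality of $\hat u$ gives $\langle\nabla_uc+\nabla_yF,\,u^*-\hat u\rangle\ge0$. Thus

$$\langle\nabla_yF,u^*-y\rangle\ge-\langle\nabla_uc,u^*-\hat u\rangle+2\Gamma^3\|\hat u-y\|^2 .$$

Using $\nabla_{y'}F=-\nabla_{y'}c$ and applying (8) at $(\hat u,y')$, we conclude that

$$F+\langle\nabla_yF,u^*-y\rangle+\langle\nabla_{y'}F,-y'\rangle\ge\Psi-\mathcal Tc\ge\Psi-c^*.\qquad∎$$

Number the blocks $1,\dots,nT$ lexicographically. Assign each edge, and its coordinate of $y$, to the block of its head.

**Lemma A.5 (Zero-chain).** *Let $J\ge1$. If $x$ and $y$ vanish on all blocks numbered $J$ or higher, then $\nabla_xF$ and $\nabla_yF$ vanish on all blocks numbered above $J$.*

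*Proof.* Call an edge *late* if its block is numbered above $J$. Let $\bar u$ minimize the function in (2) among admissible flows that vanish on late edges. We claim that $\partial c/\partial u_e\ge0$ at $\bar u$ for every late edge $e$.

The head of $e$ has price zero. At a vertex of price zero, the holding cost, the outgoing mask and the summand of $S$ vanish for every mass. There are three cases.

- *The edge $e$ leaves source $t$.* Then $t\ge2$ and $w_{t-1}=0$, so $r_t=0$. The terms involving $\|z\|^2$ have zero derivative at $z_t=0$. The derivative is at least $\eta$.
- *The edge $e$ is another line edge.* Its tail also has price zero, so the derivative is at least $\eta$.
- *The edge $e$ is a shortcut with tail $a$.* No other mask depends on $m_a$. By (4), $M_e$ contributes $2\sigma_e$. The auxiliary term contributes at least $-\mathcal O(A/N)(\pi_a-\eta N)_+\ge-(p_e)_+$. Thus
$$\frac{\partial c}{\partial u_e}\ge\eta|e|-\pi_a+2\sigma_e-(p_e)_+\ge\eta-2(p_e)_++2\sigma_e .$$
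Here $b_e=\eta/2$. If $p_e\le\eta/2$, the right side is nonnegative. Otherwise $\sigma_e=p_e$, and it equals $\eta$.

This proves the claim. The quadratic term in (2) has zero derivative on late edges at $\bar u$.

For $u\in\mathcal U$, let $u^-$ be obtained by setting the flow on late edges to zero. Then $u^-\in\mathcal U$. The derivative of the minimized function at $\bar u$ is nonnegative in the direction $u^--\bar u$, by the choice of $\bar u$. It is nonnegative in the direction $u-u^-$, by the claim. Convexity gives $\hat u=\bar u$.

Hence $\nabla_yF=2\Gamma^3(\hat u-y)$ vanishes on late edges. A block above $J$ holds no mass and has no flow on incident edges. So the holding costs, masks and terms $g_eu_e$ have zero derivative in its price. The same holds for $S$, $r_t$, $\alpha$ and $\Psi$, because that price is zero. ∎

**Lemma A.6 (Large primal gradient).** *Suppose $w_T<1/8$. Then either $s=1$ at $\hat u$, or $\|\nabla_xF\|\ge\sqrt K/6$.*

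*Proof.* All quantities are evaluated at $\hat u$.

Suppose first that some $w_t\in[1/8,1/2]$. The masks and the $g_e$ do not depend on $w$, and $\partial_\xi\varphi\ge0$. The reward and auxiliary terms have derivative $\mathcal O(K)$ in $w_t$, with a constant independent of $C_1$. For large $C_1$ we get

$$\partial F/\partial w_t\le-C_1K+\mathcal O(K)\le-K,$$

so $\|\nabla_xF\|\ge\sqrt K$.

Now suppose no $w_t$ lies in $[1/8,1/2]$. Let $j\in\{0,\dots,T-1\}$ be the last index with $w_j>1/2$. Near $x$, we have $r_{j+1}=\alpha=1$, and the other rewards vanish. If $s<1$, then $S<8N$ and $\|z\|>K/\sqrt8$.

Let $\lambda_t$ be the sum of $\partial_\xi\varphi(\xi_a,m_a)$ over stage $t$, and let $S_t$ be that stage's part of $S$. By (3) and the Cauchy–Schwarz inequality,

$$z_t\le\lambda_t+\sqrt{NS_t}+\eta N^2 .$$

It follows that $\|\lambda\|\ge K/\sqrt8-\sqrt8N-1\ge K/3$.

All entries of $\nabla_x\Psi$ and of $-\nabla_x\sum\varphi$ are nonpositive. Applying the Cauchy–Schwarz inequality in each stage, and recalling the scaling of its last coordinate, gives

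$$\Big\|\nabla_x\Big(\Psi-\sum_a\varphi(\xi_a,m_a)\Big)\Big\|\ge\frac{\|\lambda\|}{\sqrt{n+K}}\ge\frac{\sqrt K}5 .$$

It remains to bound the other terms. Since $\sigma_e\le(\pi_a-\eta N)_++\eta N$, we have $\sum_e\sigma_e^2=\mathcal O(N)$. By (6) and (7), the masks and the auxiliary term have total $x$-gradient

$$\mathcal O\big(\Gamma\sqrt{qN}\big)=\mathcal O\big(\sqrt{qK}/\Gamma\big).$$

For large $C_0$ and small $\nu$, these terms and the $\nu$-terms contribute at most $\sqrt K/30$. ∎

We use the following result without proof.

**Theorem A.7** (Bernasconi et al., 2026, Theorem 6.1). *There are constants $\gamma_1,\gamma_2>0$ such that the following holds for all large $d$. Consider functions $H:[0,1]^d\times[0,1]^d\to[-1,1]$ with $H$ and $\nabla H$ both $1$-Lipschitz. Any deterministic algorithm that finds a $d^{-\gamma_1}$-GS point of every such $H$ makes at least $2^{d^{\gamma_2}}$ queries to $H$ or $\nabla H$ in the worst case.*

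Their stationarity condition bounds the first-order gain from changing any one coordinate within $[0,1]$. Definition 1.1 implies it with the same tolerance.

**Proof of Theorem 2.4.** Put $L_0=\Gamma^4$ and $\varepsilon_0=\sqrt N/\Gamma^4$. Suppose for now that

$$d\text{ is large},\qquad\Gamma\ge d^{\gamma_1},\qquad 2^{d^{\gamma_2}}>2nT.\tag{10}$$

*Step 1: rotated instances.* Let $V$ and $W$ have orthonormal columns indexed by the coordinates of $x$ and $y$, respectively. Give each matrix $nT$ more rows than columns. Define

$$F_{V,W}(\bar x,x';\bar y,y')=F(V^\top\bar x,x';W^\top\bar y,y')-\Gamma^3\|\bar y-WW^\top\bar y\|^2 .$$

Here $\bar x$ is unconstrained, $\|\bar y\|\le K\sqrt{2\Pi}$, and $x',y'\in\mathcal Q$. These sets do not depend on $V$, $W$ or $H$.

By Lemmas A.1 and A.4, this function is $L_0$-smooth and is star-concave about its unique maximizer $(Wu^*,0)$. The dual diameter is at most $D_0=4K\sqrt\Pi$. At the primal origin its maximum is at most $K$. At the dual origin, taking $u=0$ in (2) bounds it below by $\inf\Psi-2A$. So its initial gap is at most some $\Delta_0=\mathcal O(KT)$.

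*Step 2: a resisting oracle.* Consider an algorithm that makes fewer than $nT$ calls. When its $J$-th query arrives, choose the columns of $V$ and $W$ belonging to block $J$. Choose them, by a fixed rule, orthogonal to all earlier columns and to the first $J$ queries.

All later columns will also be orthogonal to this query. By Lemma A.5, the reply is determined by the columns already chosen and by one value and one gradient of $H$. Treat the output as a final query, and complete the matrices in the same way. The replies are then those of a single instance $F_{V,W}$, and the output has $w_T=0$.

*Step 3: the output is not OS.* Since the inner maximizer is unique, $\Phi$ is differentiable, and its gradient is the primal gradient at that maximizer. There $\hat u=u^*$ and $s=0$. Lemma A.6 gives $\|\nabla_{\bar x}\Phi\|\ge\sqrt K/6>\varepsilon_0$ wherever $w_T<1/8$.

If the output were $\varepsilon_0$-OS, its proximal point would satisfy both $\|\nabla_{\bar x}\Phi\|\le\varepsilon_0$ and $w_T\le\varepsilon_0/(2L_0\sqrt K)<1/8$. This is impossible, whatever $H$ is.

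*Step 4: for some $H$, the output is not GS.* Suppose the output is $\varepsilon_0$-GS for every $H$. Lemma A.6 forces $s=1$ there, so

$$\nabla_{x'}F=\sqrt A\,\nabla_1H,\qquad \nabla_{y'}F=\sqrt A\,\nabla_2H-\nu y' .$$

Thus $(x',y')/\sqrt A$ is a GS point of $H$ with tolerance

$$\Gamma^{-3/2}+\nu\sqrt d\le1/\Gamma\le d^{-\gamma_1}.$$

Running the algorithm against the oracle of Step 2 is then a deterministic method that finds such a point with at most $2nT$ queries to $H$ and $\nabla H$. This contradicts (10) and Theorem A.7.

*Step 5: parameters.* Take $\Gamma=\exp\sqrt{\log Z\log\log Z}$. Let $d$ be the least integer with $2^{d^{\gamma_2}}>2Z$, so that $d$ is polylogarithmic in $Z$.

Consider any $q,T$ with $NT\le Z$. Then $q\le\log_2Z$, so both (10) and $\Gamma\ge C_0(q+d)$ hold for large $Z$. Moreover $h=\mathcal O(\log Z/\log\Gamma)$, and hence

$$\log\Pi=\mathcal O(h\log q)=\mathcal O(\log\Gamma).$$

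So there is an absolute constant $C_2>0$ with

$$\frac{L_0^2D_0^2}{\varepsilon_0^2}\le\Gamma^{C_2}N,\qquad\frac{L_0\Delta_0}{\varepsilon_0^2}\le\Gamma^{C_2}T.\tag{11}$$

Choose $q$ and $T$ as large as possible subject to

$$N\le\Gamma^{-C_2}\frac{L^2D^2}{\varepsilon^2},\qquad T\le\Gamma^{-C_2}\frac{L\Delta}{\varepsilon^2}.$$

Note that $\mathcal E=\Gamma^C$. For large $C$, the hypotheses give $q\ge2$, $T\ge1$ and $NT\le Z$. They also give

$$nT\ge\frac{Z\,\Gamma^{-2C_2}}{6(q+1)}>\frac Z{\mathcal E}.$$

Finally, let $\rho=\varepsilon L_0/(L\varepsilon_0)$. Dilate the feasible sets by $\rho$ and use the objective $(L\rho^2/L_0)F_{V,W}(\cdot/\rho)$. It is $L$-smooth and star-concave in the dual variable. By (11), its dual diameter is at most $D$ and its initial gap is at most $\Delta$. Its $\varepsilon$-GS and $\varepsilon$-OS points correspond to the $\varepsilon_0$-GS and $\varepsilon_0$-OS points of $F_{V,W}$. Steps 2–4 now prove the theorem. ∎

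## B Proof of the upper bound

**Proof of Proposition 2.5.** Define

$$G(y,z)=\min_{x\in\mathcal X}\{F(x,y)+L\|x-z\|^2\},\qquad \Phi_L(z)=\min_{x\in\mathcal X}\{\Phi(x)+L\|x-z\|^2\}.$$

Both minimized functions are $L$-strongly convex. The first minimizer, $x(y,z)$, is $1$-Lipschitz in $y$ and $2$-Lipschitz in $z$. The gradient $\nabla_yG=\nabla_yF(x(y,z),y)$ is $2L$-Lipschitz in $y$.

We use the potential $\mathcal V=2\Phi_L-G$, which is $18L$-smooth in $z$. Since $G\le\Phi_L$, Assumption 2.1 gives $\mathcal V(0,0)-\inf\mathcal V\le2\Delta$.

Put $\zeta=\varepsilon^2/(10^5L^2D)\le\varepsilon/(10^5L)$, and start at $(y,z)=(0,0)$. In each iteration, compute $\tilde x\in\mathcal X$ with $\|\tilde x-x(y,z)\|\le\zeta/2$, and set

$$y^+=\operatorname{proj}_{\mathcal Y}\big(y+\nabla_yF(\tilde x,y)/(2L)\big).$$

If $\|y^+-y\|>\zeta$, replace $y$ by $y^+$ and begin the next iteration. The gradient error is at most $L\zeta/2$, so $\mathcal V$ falls by at least $L\zeta^2/2$.

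Otherwise, let $x^+=x(y^+,z)$. The dual residual at $(x^+,y^+)$ is at most $5L\zeta$. By (1),

$$\Phi(x^+)+L\|x^+-z\|^2\le G(y^+,z)+5L\zeta D\le\Phi_L(z)+5L\zeta D .$$

Strong convexity gives $\|x^+-\operatorname{prox}(z)\|\le\varepsilon/(100L)$. Since $\|\tilde x-x^+\|\le3\zeta/2$, we obtain $\|\tilde x-\operatorname{prox}(z)\|\le\varepsilon/(90L)$. There are two cases.

- *If $\|\tilde x-z\|>\varepsilon/(4L)$*, move $z$ a distance $\varepsilon/(50L)$ toward $\tilde x$. The gradient
$$\nabla_z\mathcal V=4L(z-\operatorname{prox}(z))-2L(z-x(y,z))$$
is within $\varepsilon/20$ of $2L(z-\tilde x)$. So $\mathcal V$ falls by at least $\varepsilon^2/(200L)$.
- *If $\|\tilde x-z\|\le\varepsilon/(4L)$*, then $z$ is $\varepsilon$-OS. Take one projected gradient step from $\tilde x$ on $F(\cdot,y^+)+L\|\cdot-z\|^2$, with step size $1/(3L)$. The resulting point $x^\circ$ is within $3\zeta/2$ of $x^+$. At $(x^\circ,y^+)$, the primal residual is at most $\varepsilon/2+24L\zeta$ and the dual residual is at most $7L\zeta$. This pair is $\varepsilon$-GS, and the algorithm stops.

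The number of iterations is $\mathcal O\big(\Delta/(L\zeta^2)+L\Delta/\varepsilon^2\big)=\mathcal O(Z)$.

Each subproblem has condition number at most $3$. Initially $\|x(0,0)\|\le\sqrt{\Delta/L}$, and the minimizer moves by at most $D$ per iteration. Warm-started projected gradient descent therefore finds each $\tilde x$ in $\mathcal O(\log Z)$ calls. ∎
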